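\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{xspace,microtype}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\est}{est}
\newcommand{\tO}{\tilde{O}}
\newcommand{\minsat}{\textup{Min-SAT}\xspace}
\newcommand{\minksat}{\textup{Min-$k$-SAT}\xspace}
\newcommand{\compl}[1]{\overline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Space--Approximation Trade-offs for\\ Minimum Satisfiability in Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum satisfiability problem (\minsat) asks for an assignment to $n$ Boolean variables that satisfies as few of $m$ given clauses as possible. Vu (COCOON 2022) gave single-pass algorithms that find a constant approximation in $\tO(n^2)$ space and, if no variable occurs more than $f$ times, a $2\sqrt{fn}$ approximation in $\tO(n)$ space. The accompanying lower bound was $\Omega(n)$.

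We ask how much space a single pass needs in order to output an $\alpha$-approximate assignment. Let $m\le\poly(n)$ and let each clause have at most $k$ literals. For the upper bounds that involve $\alpha$, let $\alpha$ exceed a large constant times $\log m$.
\begin{itemize}
\item In insertion-only streams, $\tO(n+nk/\alpha^2)$ space suffices, and a deterministic algorithm achieves ratio $2\sqrt k+2$ in $O(n\log m)$ space. For each $\epsilon>0$ there is a $c>0$ such that $\Omega(n+nk^{1-\epsilon}/\alpha^2)$ space is necessary whenever $k\le n^c$.
\item In dynamic streams without duplicate clauses, $\tO(n+nk/\alpha)$ space suffices, and $\Omega(n+nk^{1-o(1)}/\alpha)$ space is necessary for all $k\le n$. For unrestricted clauses and $\alpha\le n$, the space complexity is therefore $n^{2\pm o(1)}/\alpha$.
\end{itemize}
For unrestricted clauses in insertion-only streams, we give an algorithm that uses $\tO(n+n^2/\alpha^3)$ space. In $\tO(n)$ space it achieves ratio $O(n^{1/3})$ with no assumption on $f$, and we show that ratio $n^{1/5-\epsilon}$ is impossible in that space. All of our algorithms run in polynomial time.
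\end{abstract}

\newpage

\section{Introduction}

\paragraph{Problem overview.} An instance of \minsat consists of $m$ clauses, each a disjunction of literals over $n$ Boolean variables. The \emph{cost} of an assignment is the number of clauses it satisfies, and the goal is to minimize this cost. The \emph{width} of a clause is its number of literals, and \minksat is the case where all widths are at most $k$. Kohli et al.\ \cite{KKM94} introduced the problem, proved it NP-hard, and gave a 2-approximation. Marathe and Ravi \cite{MR96} showed that it is exactly as hard to approximate as vertex cover.

\paragraph{The data stream model.} An algorithm reads the clauses once, in adversarial order, and must then output an assignment. A stream is \emph{insertion-only} if clauses are only added, and \emph{dynamic} if earlier clauses may also be deleted. In the dynamic case, $m$ and the cost refer to the clauses that remain at the end. An $\alpha$ approximation is an assignment of cost at most $\alpha\opt$. Space is counted in bits.

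\paragraph{Motivation and past work.} The streaming complexity of constraint satisfaction problems of fixed arity is now largely understood. This is true for maximization \cite{CGV20,FMW26,STV26}, and also for satisfiability and minimization \cite{SV26,BPSV26}. For a fixed relation, Brakensiek et al.\ \cite{BPSV26} show that a $1+\epsilon$ approximation of the minimum costs the same space as any finite approximation, up to polylogarithmic factors. For \minksat with constant $k$, this space is $\tilde\Theta(n)$. A polynomial trade-off between space and approximation can thus appear only when clauses are wide.

Wide clauses were studied by Vu \cite{Vu22}. In Max-SAT they are harmless, since a slightly perturbed assignment satisfies them all, and Vu obtained an approximation scheme in $\tO(n)$ space. For \minsat, the same paper gives a $2+\epsilon$ approximation in $\tO(n^2/\epsilon^2)$ space, and a $2\sqrt{fn}$ approximation in $\tO(n)$ space when each variable occurs in at most $f$ clauses. Its lower bound is $\Omega(n)$. This leaves open what can be achieved in near-linear space, and how quickly the required space falls as $\alpha$ grows.

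Work on hypergraph cuts is closely related. The cost of an assignment is a cut value in a hypergraph of rank $k+1$. The sparsifiers of Khanna et al.\ \cite{KPS24} therefore give a constant approximation to \minksat in $\tO(nk)$ space, even with deletions. Kapralov et al.\ \cite{KKTY21} used Ruzsa--Szemer\'edi graphs to prove size lower bounds for data structures that preserve all cuts within $1\pm\epsilon$. These results do not address large approximation factors. For matching and vertex cover in dynamic graph streams, optimal trade-offs were found by Assadi et al.\ \cite{AKLY16} and by Dark and Konrad \cite{DK20}.

\paragraph{Main results.} We show that the space complexity of \minksat is essentially $n+nk/\alpha^2$ in insertion-only streams when $k=n^{o(1)}$, and essentially $n+nk/\alpha$ in dynamic streams for every $k$. Throughout, $K$ is a sufficiently large even constant, and $\tO$ hides powers of $\log(nm)$. Our algorithms run in polynomial time. The randomized ones succeed with probability $1-1/\poly(n)$, abbreviated w.h.p. Our lower bounds apply to every single-pass algorithm that succeeds with probability $2/3$, and they hold already for $m=O(n)$.

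\begin{theorem}\label{thm:ins}
The following hold for \minksat in insertion-only streams.
\begin{enumerate}
\item A deterministic algorithm finds a $2\sqrt k+2$ approximation in $O(n\log m)$ space. For every $\alpha\ge K\log m$, a randomized algorithm finds an $\alpha$ approximation in $\tO(n+nk/\alpha^2)$ space.
\item For every $\epsilon>0$ there are $c,k_0>0$ such that, for $k_0\le k\le n^c$ and $\alpha\ge1$, finding an $\alpha$ approximation requires $\Omega(n+nk^{1-\epsilon}/\alpha^2)$ space.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dyn}
The following hold for \minksat in dynamic streams without duplicate clauses.
\begin{enumerate}
\item For every $\alpha\ge K\log m$, a randomized algorithm finds an $\alpha$ approximation in $\tO(n+nk/\alpha)$ space, whatever the length of the stream.
\item For $K\le k\le n$ and $\alpha\ge1$, finding an $\alpha$ approximation requires
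\[
\Omega\Big(n+\frac{nk}{\alpha\,2^{O(\sqrt{\log k})}}\Big)
\]
space on streams of length $n^{1+o(1)}$. On streams of unrestricted length, it requires $\Omega(n+nk/\alpha)$ space.
\end{enumerate}
\end{theorem}

In particular, suppose that $m\le\poly(n)$ and $(\log n)^{\omega(1)}\le k\le n^{o(1)}$. Then the best ratio achievable in $\tO(n)$ space is $k^{1/2\pm o(1)}$ without deletions and $k^{1\pm o(1)}$ with deletions.

Both randomized algorithms store a few sampled clause names for each literal. Such a sample can miss many satisfied clauses. However, its error is controlled by the total number of occurrences of the literals that we set to true and the optimum sets to false. We keep this quantity small by penalizing departures from a reference assignment. Without deletions, a voting procedure supplies a much better reference assignment, which saves the second factor of $\alpha$.

Taking $k=n$ in Theorem~\ref{thm:dyn} settles the dynamic problem for unrestricted clauses up to $n^{o(1)}$ factors. In particular, $\tO(n)$ space cannot achieve ratio $n^{1-\epsilon}$. Insertion-only algorithms can do much better.

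\begin{theorem}\label{thm:wide}
The following hold for \minsat with unrestricted width in insertion-only streams.
\begin{enumerate}
\item For every $\alpha\ge K\log m$, a randomized algorithm finds an $\alpha$ approximation in $\tO(n+n^2/\alpha^3)$ space. In particular, $\tO(n)$ space suffices for ratio $O(n^{1/3}+\log m)$.
\item For every constant $0<\epsilon<1/5$, finding an $n^{1/5-\epsilon}$ approximation requires $n^{1+\Omega(\epsilon^3)}$ space.
\end{enumerate}
\end{theorem}

We do not close the gap between the exponents $1/5$ and $1/3$. Also, our lower bounds concern the task of finding an assignment. We make no claim about algorithms that only estimate $\opt$.

\paragraph{Duplicate clauses.} As in \cite{Vu22}, the dynamic algorithm assumes that no clause is present twice. The insertion-only algorithms allow duplicates. All lower bounds hold without duplicates, as explained in Section~\ref{sec:lb}.

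\paragraph{Notation and preliminaries.} Logarithms are base 2, and $H_2$ is the binary entropy function. The algorithms know $m\ge2$, or an upper bound on it. They discard any clause that contains a literal and its negation, since every assignment satisfies it.

We identify a clause with its set of literals, and an assignment with its set of true literals. We write $A^\star$ for a fixed optimal assignment. For a set $S$ of literals, $\cost(S)$ is the number of clauses that meet $S$. The degree of a literal is $d(\ell)=\cost(\{\ell\})$, and $d(S)=\sum_{\ell\in S}d(\ell)$. In \minksat,
\begin{equation}\label{eq:deg}
\cost(S)\le d(S)\le k\cost(S).
\end{equation}

\paragraph{Tail bound.} Let $u\ge4$ be even, and let $X$ be a sum of $u$-wise independent binary variables with $\mathbb E X=\mu$. Bellare and Rompel \cite{BR94} proved that $\prob{|X-\mu|\ge\Delta}\le 8((u\mu+u^2)/\Delta^2)^{u/2}$ for all $\Delta>0$. Consequently,
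\begin{equation}\label{eq:tail}
\prob{|X-\mu|\ge \mu/2+8u}\le 8^{1-u/2}.
\end{equation}

\paragraph{Organization.} Section~\ref{sec:k} contains the algorithms for \minksat, and Section~\ref{sec:wide} removes the bound on the width. Section~\ref{sec:lb} proves the lower bounds. Two standard arguments appear in the Appendix.

\section{Streaming Algorithms for \minksat}\label{sec:k}

We begin with the voting procedure. An accepted clause casts one vote for making each of its literals false, and an arriving clause may cancel up to $a$ opposing votes. Cancellation of this kind goes back to the majority and frequent-items algorithms \cite{BM91,MG82}. Here the cap $a$ balances two different ways in which the procedure can err.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Voting with an integer parameter $a\ge1$}\label{alg:vote}
Keep a counter $c_\ell\ge0$ for each literal $\ell$, initially zero.\;
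When a clause $C$ arrives, let $\gamma=\sum_{\ell\in C}c_{\compl\ell}$. Decrease the counters $c_{\compl\ell}$, $\ell\in C$, by $\min\{a,\gamma\}$ in total.\;
If $\gamma\ge a$, \emph{reject} $C$. Otherwise \emph{accept} $C$ and increment $c_\ell$ for every $\ell\in C$.\;
At the end, output an assignment $A_0$ all of whose true literals have counter zero.\;
\end{algorithm}

A counter $c_\ell$ is incremented only when $c_{\compl\ell}=0$. Hence one of the two counters of each variable is always zero, and $A_0$ exists.

\begin{lemma}\label{lem:vote}
Algorithm~\ref{alg:vote} rejects at most $(k/a)\opt$ clauses that $A^\star$ does not satisfy. The literals of $A_0\setminus A^\star$ occur at most $a\opt$ times in total in the accepted clauses.
\end{lemma}
\begin{proof}
If $A^\star$ does not satisfy $C$, then $\compl\ell\in A^\star$ for all $\ell\in C$. Rejecting such a clause therefore removes $a$ units from the counters of literals in $A^\star$. These counters receive at most $d(A^\star)\le k\opt$ units over the whole stream. This proves the first claim.

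Now let $\ell\in A_0\setminus A^\star$. Each occurrence of $\ell$ in an accepted clause adds a unit to $c_\ell$, and all these units are eventually removed. A clause that removes one contains $\compl\ell\in A^\star$. There are only $\opt$ clauses that meet $A^\star$, and each removes at most $a$ units altogether.
\end{proof}

\paragraph{A sketch of the cost function.} Fix an integer $\beta\ge1$ and set
\[
\lambda=K\lceil\log(2nm)\rceil,\qquad D=32\lambda\beta,\qquad L=\lceil\log m\rceil+1.
\]
The \emph{level} of a literal $\ell$ is the least $i\ge0$ with $d(\ell)\le2^iD$. There are at most $L$ levels, and a literal of level $i\ge1$ satisfies
\begin{equation}\label{eq:level}
2^i<2d(\ell)/D.
\end{equation}
Let $F_i$ contain each clause with probability $2^{-i}$, where the choices are $2n\lambda$-wise independent. For a set $S$ of literals, let $S^{(i)}$ be its literals of level $i$, and define
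\[
\est(S)=\sum_{i=0}^{L-1}2^i\cdot\big|\{C\in F_i: C\cap S^{(i)}\ne\emptyset\}\big|.
\]
This is a weighted coverage function, so it is monotone, subadditive and submodular. The construction refines the subsampling in \cite{Vu22} by letting the rate depend on the degree. The Appendix proves the following by sparse recovery.

\begin{lemma}\label{lem:implement}
The degrees and a description of $\est$ can be computed w.h.p.\ in one pass and $\tO(n\beta)$ space. This holds for insertion-only streams, and for dynamic streams without duplicates.
\end{lemma}

The next lemma bounds the error of the sketch.

\begin{lemma}\label{lem:sketch}
Fix any assignment $A^\circ$ and a number $\tau\ge\cost(A^\circ)$. Then w.h.p.
\begin{enumerate}
\item[(i)] $\est(A^\circ)\le2L\tau$, and
\item[(ii)] $\cost(S)\le2\est(S)+d(S)/\beta$ for every set $S$ of literals.
\end{enumerate}
\end{lemma}
\begin{proof}
On level $0$ the two functions $\est$ and $\cost$ agree. Let $T$ be a nonempty set of literals of one level $i\ge1$. The number of clauses of $F_i$ that meet $T$ has mean $2^{-i}\cost(T)$. By \eqref{eq:tail}, for even $4\le u\le2n\lambda$,
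\begin{equation}\label{eq:one}
|\est(T)-\cost(T)|\le\cost(T)/2+8u\,2^i
\end{equation}
except with probability $8^{1-u/2}$.

For (i), let $T$ consist of the level-$i$ literals of $A^\circ$, and take $u=\lambda$. These literals have degree at most $\tau$, so \eqref{eq:level} gives $8u2^i\le16\lambda\tau/D\le\tau/2$. Thus $\est(T)\le2\tau$, and we sum over the levels.

For (ii), take $u=\lambda|T|$. There are at most $(2n)^s$ sets of size $s$, so w.h.p.\ \eqref{eq:one} holds for all $T$ at once. By \eqref{eq:level}, $8u2^i\le16\lambda d(T)/D=d(T)/(2\beta)$. Hence $\cost(T)\le2\est(T)+d(T)/\beta$. Summing over $T=S^{(i)}$ gives (ii).
\end{proof}

\paragraph{Post-processing.} Applied to a whole near-optimal assignment, Lemma~\ref{lem:sketch} would allow an error of about $k\opt/\beta$. We will apply it only to the literals on which our answer differs from the optimum. Algorithm~\ref{alg:post} ensures that these have small total degree.

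\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Post-processing with a reference assignment $A_0$ and a parameter $a$}\label{alg:post}
For an assignment $A$, let $\Phi(A)=\est(A\cap A_0)+\est(A\setminus A_0)+d(A\setminus A_0)/a$.\;
Return an assignment that minimizes $\Phi$.\;
\end{algorithm}

View $\Phi$ as a function of the set of variables on which $A$ and $A_0$ differ. Its first term is a submodular function of the complement of this set, its second term is submodular, and its third is additive. Thus $\Phi$ is submodular and can be minimized in polynomial time \cite{GLS81}.

\begin{lemma}\label{lem:post}
Suppose that $\cost(A^\circ)\le\tau$, that (i) and (ii) hold, and that $d(A_0\setminus A^\circ)\le a\tau$. Then the output $A$ of Algorithm~\ref{alg:post} satisfies
\[
\cost(A)\le\big(1+8L+2k/a+3aL/\beta\big)\,\tau.
\]
\end{lemma}
\begin{proof}
Comparing $A$ with $A^\circ$, and using (i) and \eqref{eq:deg}, we get
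\[
\est(A)\le\Phi(A)\le\Phi(A^\circ)\le4L\tau+k\tau/a.
\]
Next, let $W=A\setminus(A_0\cup A^\circ)$, and obtain $A'$ from $A$ by negating the literals of $W$. Their negations lie in $A_0\cap A^\circ$. In passing from $A$ to $A'$, the first term of $\Phi$ therefore grows by at most $\est(A^\circ)$. The second term does not grow, and the third falls by $d(W)/a$. Since $A$ minimizes $\Phi$, we have $d(W)\le a\est(A^\circ)\le2aL\tau$.

The set $A\setminus A^\circ$ is contained in $W\cup(A_0\setminus A^\circ)$, so $d(A\setminus A^\circ)\le3aL\tau$. By (ii),
\[
\cost(A)\le\cost(A^\circ)+\cost(A\setminus A^\circ)\le\tau+2\est(A)+3aL\tau/\beta.\qedhere
\]
\end{proof}

\paragraph{Completing the algorithms.} It suffices to achieve ratio $O(\alpha+\log m)$ for every $\alpha\ge1$. Dividing $\alpha$ by a constant then gives the stated ratios for $\alpha\ge K\log m$.

\begin{proof}[Proof of Theorem~\ref{thm:ins} (1)]
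Consider a clause satisfied by $A_0$ and not by $A^\star$. Either it was rejected, or it was accepted and contains a literal of $A_0\setminus A^\star$. By Lemma~\ref{lem:vote}, $\cost(A_0)\le(1+k/a+a)\opt$. The choice $a=\lceil\sqrt k\rceil$ gives the deterministic algorithm, which stores $2n$ counters of value at most $m$.

For the randomized algorithm, let $a=\lceil k/\alpha\rceil$ and $\beta=\lceil aL/\alpha\rceil$. Run Algorithm~\ref{alg:vote}, pass the accepted clauses to the sketch, and finish with Algorithm~\ref{alg:post}. The accepted formula does not depend on the randomness of the sketch. Apply Lemmas~\ref{lem:sketch} and~\ref{lem:post} to this formula, with $A^\circ=A^\star$ and with $\tau$ the optimum of the whole input. Lemma~\ref{lem:vote} supplies the hypothesis on $A_0$. The output thus satisfies $O(\alpha+L)\opt$ accepted clauses. At most $(1+k/a)\opt\le(1+\alpha)\opt$ clauses are rejected. The space is $\tO(n\beta)=\tO(n+nk/\alpha^2)$.
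\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyn} (1)]
Sketch the whole stream with $\beta=\lceil kL/\alpha\rceil$. For each variable, let $A_0$ contain a literal of smaller degree. Then $d(A_0)\le d(A^\star)\le k\opt$. Lemma~\ref{lem:post} applies with $a=k$ and gives ratio $O(\alpha+L)$. The space is $\tO(n+nk/\alpha)$.
\end{proof}

\section{Streaming Algorithms for \minsat}\label{sec:wide}

Vu \cite{Vu22} observed that a literal occurring more than $\opt$ times is false in every optimal assignment. Once such literals are removed, only a few clauses can remain wide.

\begin{proof}[Proof of Theorem~\ref{thm:wide} (1)]
Let $k=\lceil n/\alpha\rceil$. Run the following in parallel for $\tau=0$ and for each power of two $\tau\le2m$.

When a clause $C$ arrives, let $C'$ consist of its literals that have occurred at most $\tau$ times so far, counting $C$ itself. If $|C'|>k$, drop $C$. Otherwise pass $C'$ to the randomized algorithm of Theorem~\ref{thm:ins}. Let $A$ be that algorithm's output. At the end, call a literal \emph{heavy} if its degree exceeds $\tau$. If some variable has two heavy literals, abandon this $\tau$. Otherwise modify $A$ by making every heavy literal false, and call the result $A_\tau$.

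Consider a guess with $\opt\le\tau\le2\opt$. Heavy literals are false in $A^\star$, so this guess is not abandoned. The sets $C'$ have total size at most $2n\tau$, so at most $2n\tau/k\le4\alpha\opt$ clauses are dropped. Removing literals and clauses cannot increase the optimum. Hence $A$ satisfies $O(\alpha+\log m)\opt$ of the clauses $C'$ that were passed on.

Suppose that $A_\tau$ satisfies $C$ through a literal $\ell$. Then $\ell$ is not heavy, so $\ell\in C'$. If $\compl\ell$ is heavy, then $A^\star$ also satisfies $C$. Otherwise $\ell\in A$, so either $C$ was dropped or $A$ satisfies $C'$. Adding the three cases gives $\cost(A_\tau)=O(\alpha+\log m)\opt$.

To choose among the guesses, keep for each literal a mergeable $F_0$ sketch \cite{BJKST02} of the arrival times of its clauses, using fresh randomness. With $\tO(1)$ bits per literal, these sketches estimate the cost of any fixed assignment within a factor $2$, with failure probability $1/\poly(nm)$. Return the candidate with the smallest estimate. The total space is $\tO(n+nk/\alpha^2)=\tO(n+n^2/\alpha^3)$.
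\end{proof}

\section{Space Lower Bounds}\label{sec:lb}

Any finite approximation requires $\Omega(n)$ space. Indeed, a formula with one unit clause per variable has optimum $0$, and its only optimal assignment determines all $n$ signs.

For the other bounds, Alice encodes a random string in the first part of the stream and sends the algorithm's memory to Bob. Bob knows part of the string, completes the stream, and guesses one more bit. We use the following form of the lower bound for Index, proved in the Appendix.

\begin{lemma}\label{lem:index}
Alice holds a uniformly random $z\in\{0,1\}^{\mathcal E}$ and sends Bob $s$ bits, using public coins. A hidden set $H\subseteq\mathcal E$ and an index $e\in H$ are drawn independently of $z$ and the coins. Suppose that some probability distribution $\mu$ and some $N>0$ satisfy
\[
\prob{H=H_0,\ e=e_0}\le\mu(H_0)/N\qquad\text{for all }H_0,e_0.
\]
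If Bob, who also sees $H$, $e$ and the bits outside $H$, guesses $z_e$ with probability at least $0.52$, then $s=\Omega(N)$.
\end{lemma}

Our constructions may contain repeated or empty clauses. To remove these, add to each inserted clause its own nonempty set of fresh variables, all occurring positively. This preserves the optimum and does not lower the cost of any assignment. In all but the last construction, $n^{1+o(1)}$ clauses are inserted, so pairs from $n$ fresh variables suffice. The last construction inserts at most $3^k$ clauses for each group of $k$ variables, so $2k$ fresh variables per group suffice. In either case $n$ and $k$ grow by a factor of at most $3$, which affects only the constants in the theorems.

\paragraph{Lower bounds for insertion-only streams.} The use of induced matchings in streaming lower bounds goes back to Goel et al.\ \cite{GKK12}, and their encoding by hyperedges to Kapralov et al.\ \cite{KKTY21}. For a large approximation factor, we need a structure in which very few clauses interfere with a given matching. We also allow stars in place of matching edges.

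A \emph{$B$-system} consists of finite sets $V$ (blocks), $Y$ (rows) and $J$ (colors) with $|Y|\le|V|$, and a partial map $\phi:J\times Y\to V$. For some integers $h,\sigma\ge1$, each color $j$ must satisfy two conditions.
\begin{enumerate}
\item[(a)] The image $V_j$ of $\phi(j,\cdot)$ has $h$ elements, each with exactly $\sigma$ preimages.
\item[(b)] The set $Z_j=\{y:\phi(j',y)\in V_j\text{ for some }j'\ne j\}$ has at most $\sigma h/B$ elements.
\end{enumerate}

\begin{lemma}\label{lem:system}
Let $B\ge400\alpha$ be even, and suppose there is a $B$-system with $|V|B\le n$. Then finding an $\alpha$ approximation in an insertion-only stream requires $\Omega(n|J|h/|V|)$ space, even for formulas with at most $2n$ clauses of width at most $|J|B$.
\end{lemma}
\begin{proof}
A disjoint union of copies of the system, sharing the same colors, is a $B$-system with the same ratio $h/|V|$. We may therefore assume that $n/2\le|V|B\le n$, and prove a bound of $\Omega(|J|hB)$.

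The variables are $x_{v,i}$ for $v\in V$ and $i\in[B]$. Alice has a bit $z_{j,v,i}$ for each $j\in J$, $v\in V_j$ and $i\in[B]$. For each row $y$, she inserts $B$ copies of the clause
\[
C_y=\{x_{v,i}:\ \phi(j,y)=v\text{ and }z_{j,v,i}=1\text{ for some }j\}.
\]
For each $(j,v)$, independently hide a uniformly random half of the $B$ positions. Let $e=(j,v^*,i^*)$ be a uniformly random hidden index. The hypothesis of Lemma~\ref{lem:index} holds with $N=|J|hB/2$.

Bob sets $i_{v^*}=i^*$. For every other $v\in V_j$, he picks a uniformly random hidden position $i_v$ of $(j,v)$. He forms
\[
T_v=\{i_v\}\cup\{i:\ (j,v,i)\text{ is not hidden and }z_{j,v,i}=0\}.
\]
In a fixed order, he inserts $\sigma$ copies of the unit clause $\compl{x_{v,i}}$ for each $v\in V_j$ and $i\in T_v$. He guesses $z_e=1$ exactly when the output sets $x_{v^*,i^*}$ to false. The formula has at most $B|Y|+B\sigma h\le2n$ clauses. Given $z$, $j$, the hidden positions and all the $i_v$, the block $v^*$ is uniform in $V_j$.

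We first bound the optimum. Make true exactly the variables $x_{v,i}$ with $v\in V_j$ and $i\in T_v\setminus\{i_v\}$. All of these have $z_{j,v,i}=0$, so they occur in $C_y$ only if $y\in Z_j$. Thus $\opt\le B|Z_j|+\sigma h\le2\sigma h$.

Suppose that the algorithm succeeds, so its output costs at most $2\alpha\sigma h$. If $z_{j,v,i_v}=1$ and $x_{v,i_v}$ is true, then the output satisfies the $\sigma B$ clauses from the rows $y$ with $\phi(j,y)=v$. Different blocks $v$ give different rows, so at most $2\alpha h/B$ blocks are of this kind. The probability that the algorithm succeeds, $z_e=1$ and Bob errs is therefore at most $2\alpha/B$.

For the other kind of error, let $G_v$ be the set of $i\in T_v$ for which $x_{v,i}$ is false. On success, Bob's clauses give $\sum_v|G_v|\le2\alpha h$. Condition on $z$, $j$, all the sets $T_v$, and the coins. These determine the output. If all bits $z_{j,v,i}$ with $i\in T_v$ are zero, then by symmetry $i_v$ is uniform in $T_v$. In that case it lies in $G_v$ with probability $|G_v|/|T_v|$. Without the conditioning, Hoeffding's inequality gives $\prob{|T_v|<B/8}\le\exp(-B/16)$. The probability that the algorithm succeeds, $z_e=0$ and Bob errs is therefore at most $\exp(-B/16)+16\alpha/B$.

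In total, Bob errs with probability at most $1/3+18\alpha/B+\exp(-B/16)<0.4$. Lemma~\ref{lem:index} completes the proof.
\end{proof}

We use two systems. The first keeps the clauses narrow. Like the graphs in \cite{FLNRRS02,GKK12}, it is built from nearly disjoint sets of coordinates of a cube.

\begin{proof}[Proof of Theorem~\ref{thm:ins} (2)]
We may assume that $\epsilon<1/2$. We may also assume that $\alpha^2\le k^{1-\epsilon}$, since otherwise the $\Omega(n)$ bound suffices. Choose $0<\eta\le\epsilon$ with $H_2(\eta)\le\epsilon$, and set
\[
q=2^{\lceil2/\eta\rceil},\qquad \kappa=\lfloor\log k\rfloor,\qquad B=2\lceil200\alpha\rceil,\qquad t=\lceil\log(Bk^\epsilon)\rceil.
\]
For large $k$ we have $\eta\kappa<t\le\kappa$.

A word in $[q]^t$ agrees in more than $\eta\kappa$ places with at most $2^tq^{t-\eta\kappa}$ words. A greedy choice thus gives at least $q^{\eta\kappa}/2^t\ge2^\kappa\ge k/2$ words, any two of which agree in at most $\eta\kappa$ places. Let $J$ consist of $\lfloor k/B\rfloor$ of them. Regard each word $j$ as the subset $\{(i,j_i):i\in[t]\}$ of $[t]\times[q]$.

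Let both $V$ and $Y$ be the family of all subsets of $[t]\times[q]$, and define $\phi(j,y)=y\cup j$. Then $V_j=\{v:v\supseteq j\}$, and (a) holds with $\sigma=2^t$ and $h=2^{-t}|V|$. If $y\in Z_j$, then $y\cup j'\supseteq j$ for some $j'\ne j$, so $y$ misses at most $\eta\kappa$ elements of $j$. Hence
\[
\frac{|Z_j|}{\sigma h}=\frac{|Z_j|}{|Y|}\le2^{-t}\sum_{i\le\eta\kappa}\binom{\kappa}{i}\le2^{-t}k^\epsilon\le\frac1B,
\]
which is (b).

The clauses have width at most $|J|B\le k$. With $c=1/(q+1)$, we have $|V|B\le k^{q+1}\le n$. Lemma~\ref{lem:system} now gives the bound $\Omega(n|J|2^{-t})=\Omega(nk^{1-\epsilon}/\alpha^2)$.
\end{proof}

The second system keeps the number of variables small. It is a variant of the code-based construction of nearly complete Ruzsa--Szemer\'edi graphs by Alon et al.\ \cite[Section 2.2]{AMS12}.

\begin{proof}[Proof of Theorem~\ref{thm:wide} (2)]
Let $q=2^{\lceil1/\epsilon\rceil}$, and let $t$ be the largest integer with $q^{5t/2}\le n$. By a greedy choice and Hoeffding's inequality, there is a code $\mathcal W\subseteq\{0,1\}^t$ with distance at least $(1/2-\epsilon)t$ and size at least $\exp(2\epsilon^2t)=n^{\Omega(\epsilon^3)}$.

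Let $J=Y=\mathcal W\times[q]^t$ and $V=([q]^2)^t$. The map $\phi$ is defined on a color $(w,p)$ and a row $(w',r)$ exactly when $w=w'$. Its $i$th coordinate is then $(p_i,r_i)$ if $w_i=0$, and $(r_i,p_i)$ if $w_i=1$. Condition (a) holds with $\sigma=1$ and $h=q^t$.

Suppose that $\phi((w',p'),(w',r))\in V_{(w,p)}$ with $(w',p')\ne(w,p)$. Then $w'\ne w$, and $r_i=p_i$ wherever $w_i\ne w'_i$. For each $w'$, this leaves at most $q^{(1/2+\epsilon)t}$ choices of $r$. Since $2\le q^\epsilon$,
\[
|Z_{(w,p)}|\le2^tq^{(1/2+\epsilon)t}\le q^{(1/2+2\epsilon)t}.
\]
So (b) holds when $B$ is the largest even integer not exceeding $q^{(1/2-2\epsilon)t}$.

We have $|V|B\le n$. For large $n$ we also have $B=\Omega(n^{1/5-4\epsilon/5})\ge400n^{1/5-\epsilon}$. Since $|J|h/|V|=|\mathcal W|$, Lemma~\ref{lem:system} gives the bound $\Omega(n|\mathcal W|)=n^{1+\Omega(\epsilon^3)}$.
\end{proof}

\paragraph{Lower bounds for dynamic streams.} With deletions, Alice may use literals of both signs, because Bob can remove the clauses that conflict. As in Dark and Konrad \cite{DK20}, Bob knows most of the input, and the algorithm cannot tell which of the relevant bits he is missing. The additional difficulty here is that Bob can delete only whole clauses. The wide clauses that he keeps must be simultaneously falsifiable, and each must reveal a single bit. We arrange this with vectors of equal length, following Behrend \cite{Beh46} and Ruzsa and Szemer\'edi \cite{RS78}.

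\begin{lemma}\label{lem:sphere}
Let $X$ and $\mathcal T$ be finite nonempty subsets of $\mathbb Z^t$ with $|X|\le k\le n$. Suppose that all $x\in X$ have the same squared length $R>0$, and that $|\ip{x}{x'}|<R$ for distinct $x,x'\in X$. Suppose that each $v\in\mathcal T$ comes with a set $S_v\subseteq X$ of exactly $h\ge1$ vectors orthogonal to $v$. Let $Y=\{v\pm x:v\in\mathcal T,\ x\in S_v\}$.

Then finding an $\alpha$ approximation to \minksat in a dynamic stream requires
\[
\Omega\Big(\frac{n}{|X|}\cdot\frac{h^2|\mathcal T|}{\alpha|Y|}\Big)
\]
space. This holds for streams that insert at most $n|Y|/|X|$ clauses and end with at most $3n$ clauses.
\end{lemma}
\begin{proof}
Each $x\in X$ is a variable, with literals $x^+$ and $x^-$. Each $y\in Y$ indexes a clause, which we call a row. Alice has a bit $z_{v,x,b}$ for each $v\in\mathcal T$, $x\in S_v$ and sign $b$. This bit belongs to the row $v+bx$, and that row receives the literal $x^b$ if the bit is $1$.

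Note that $\ip{x}{v+bx}=bR$. A row and a variable therefore determine $b$, and then $v$. So each row has at most one bit for each variable, and has width at most $|X|\le k$.

Fix $v$. For $x\in S_v$, call the rows $v+x$ and $v-x$ a \emph{pair}, with bits $z_{v,x,+}$ and $z_{v,x,-}$. These $2h$ rows are distinct. Suppose that the row $v+bx$ contains a literal $(x')^{b'}$ with $x'\ne x$. Then
\begin{equation}\label{eq:sign}
\ip{x'}{v}=b'R-b\ip{x'}{x},
\end{equation}
which is nonzero and has sign $b'$. Thus $x'\notin S_v$, and all occurrences of $x'$ in the pairs have the same sign.

Alice inserts all rows of $r=\lfloor n/|X|\rfloor$ copies of this formula, on disjoint variables and with independent bits. We use the same $v$ in all copies, so there are $hr$ pairs. For a set $U$ of rows, let $\Sigma(v,U)$ be Alice's stream followed by these deletions, in a fixed order:
\begin{itemize}
\item every row outside $U$ that is in no pair;
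\item both rows of every pair whose rows are outside $U$ and whose two bits are $1$.
\end{itemize}
The deletions can be computed from the bits of the rows outside $U$.

The optimum of $\Sigma(v,U)$ is at most $|U|$. To see this, use \eqref{eq:sign} to set the variables outside $S_v$ so that all their occurrences in the pairs are false. Each pair has at most one surviving row outside $U$ whose bit is $1$. Set the pair's own variable to falsify that row. Now every surviving row outside $U$ is false.

Let $\theta=h/(100\alpha|Y|)$, which is at most $1/200$ because $|Y|\ge2h$. Let $U_0$ contain each row independently with probability $\theta$. Draw a uniformly random bit index $e$, say $(v,x,b)$ in some copy, and let $e'$ be the other index of its pair. Let $U$ be $U_0$ together with the row of $e$, and hide all bits of the rows in $U$. Given $e$, the set $U$ is distributed as $U_0$ conditioned on an event of probability $\theta$. The hypothesis of Lemma~\ref{lem:index} therefore holds with
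\[
N=\theta\cdot2h|\mathcal T|r=\frac{rh^2|\mathcal T|}{50\alpha|Y|}.
\]
Every row has a bit, so Bob can read off $U$ from the hidden set. If he sees that $z_{e'}=0$, he completes the stream $\Sigma(v,U)$ and guesses $z_e=1$ exactly when the output makes $x^b$ false. Otherwise he flips a coin.

To analyze this, consider an idealized guesser who always sees $z_{e'}$ and uses the output $A$ on $\Sigma(v,U_0)$. When $z_{e'}=0$, the pair of $e$ is never deleted, so $\Sigma(v,U)=\Sigma(v,U_0)$. The two guesses can thus differ only if the row of $e'$ is in $U_0$, which has probability $\theta$. Given $z$, $v$, $U_0$ and the coins, the index $e$ is uniform among the $2hr$ bits of the pairs. We compute the probability that the idealized guess is correct in three cases.

First, the case $z_{e'}=1$ contributes $1/4$.

Second, the case $z_e=z_{e'}=0$ contributes $1/8$. Here $b$ is uniform, and $A$ makes exactly one of $x^+$ and $x^-$ true.

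Third, suppose that $z_e=1$ and $z_{e'}=0$. Call the run \emph{good} if $|U_0|\le n$ and $A$ is an $\alpha$ approximation. We have $\mathbb E|U_0|=hr/(100\alpha)\le n/100$, and at most $3n$ clauses survive when $|U_0|\le n$. So for every $z$ and $e$, the run is good with probability at least $0.99\cdot2/3=0.66$. In this case a wrong guess means that $A$ satisfies the row of $e$, which survives. In a good run, at most $\alpha|U_0|$ surviving rows are satisfied. The contribution of this case is therefore at least
\[
\frac{0.66}{4}-\frac{\alpha\,\mathbb E|U_0|}{2hr}=0.16.
\]
Bob is correct with probability at least $0.25+0.125+0.16-\theta\ge0.53$, and Lemma~\ref{lem:index} gives the bound $\Omega(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyn} (2)]
For short streams, let $t=\lceil\sqrt{\log k}\rceil$, $Q=\lfloor k^{1/t}\rfloor$ and $\Lambda=tQ^2$. Then $k/2^t\le Q^t\le k$ and $\Lambda=2^{O(\sqrt{\log k})}$. Let $X$ be a largest set of vectors of equal length in $[Q]^t$, so that $|X|\ge Q^t/\Lambda$. Distinct $x,x'\in X$ satisfy $0<\ip{x}{x'}<R$.

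Choose $p,p'\in[Q]^t$ independently and uniformly. For each $x$, the inner product $\ip{x}{p}$ takes at most $\Lambda$ values. Hence $x$ is orthogonal to $v=p-p'$ with probability at least $1/\Lambda$. It follows that, with probability at least $1/(2\Lambda)$, at least $h=\lceil|X|/(2\Lambda)\rceil$ vectors of $X$ are orthogonal to $v$. Let $\mathcal T$ be the set of such $v$, and let $S_v$ consist of any $h$ of those vectors. Each value of $v$ has probability at most $Q^{-t}$, so $|\mathcal T|\ge Q^t/(2\Lambda)$.

All coordinates of vectors in $Y$ lie in $[-2Q,2Q]$, so $|Y|\le(5Q)^t$. Lemma~\ref{lem:sphere} gives the bound
\[
\Omega\Big(\frac{n|X|}{\alpha\,\Lambda^3\,5^t}\Big)=\Omega\Big(\frac{nk}{\alpha\,\Lambda^4\,10^t}\Big)=\frac{nk}{\alpha\,2^{O(\sqrt{\log k})}}.
\]
The stream has length at most $2n\,5^t\Lambda=n^{1+o(1)}$.

For streams of unrestricted length, let $X$ be the standard basis of $\mathbb Z^k$. Let $\mathcal T$ consist of the vectors in $\{-1,0,1\}^k$ with exactly $h=\lceil k/2\rceil$ zeros. Then $Y$ consists of those with exactly $h-1$ zeros, and $|Y|/|\mathcal T|=2h/(k-h+1)\le2$. Lemma~\ref{lem:sphere} gives the bound $\Omega(nk/\alpha)$.
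\end{proof}

\small
\normalsize

\appendix

\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
Give each clause a name of $O(\lambda)$ bits. In an insertion-only stream, use its arrival time. In a dynamic stream, use a pairwise independent hash of its contents, whose seed takes $O(n+\lambda)$ bits. Since the final formula has no duplicates, its names are distinct w.h.p. Decide membership in each $F_i$ by a $2n\lambda$-wise independent polynomial hash of the name. These seeds take $\tO(n)$ bits.

Maintain the degrees modulo $m+1$. Fix a prime of $O(\lambda+\log D)$ bits that exceeds $2D$ and all names. For each literal $\ell$ and each $i$, consider the names of the clauses of $F_i$ that contain $\ell$. Maintain their number modulo $m+1$, and their first $2D$ power sums modulo the prime. These quantities support insertions and deletions, and they take $\tO(nD)=\tO(n\beta)$ bits in total.

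Let $i$ be the final level of $\ell$. The expected number of names in the corresponding set is at most $D$. By \eqref{eq:tail} with $u=\lambda$, w.h.p.\ this number is at most $2D$ for all literals. Newton's identities then give the polynomial whose roots are these names, and we find its roots in randomized polynomial time. The resulting lists of names determine $\est$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Let $M$ be the message and $\rho$ the coins. The bits of $z$ are independent, so for each fixed $H_0$,
\[
\sum_{e_0\in H_0}I(z_{e_0};M\mid z_{\mathcal E\setminus H_0},\rho)\le I(z_{H_0};M\mid z_{\mathcal E\setminus H_0},\rho)\le s.
\]
Multiplying by $\mu(H_0)/N$ and summing over $H_0$ gives
\[
I(z_e;M\mid H,e,z_{\mathcal E\setminus H},\rho)\le s/N.
\]
The bit $z_e$ is uniform given the conditioning variables. By Fano's inequality, the left side is at least $1-H_2(0.48)$, which is a positive constant.
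\end{proof}

\end{document}
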